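# Control energy exponents in temporal networks: disjoint routes and snapshot counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer a linear temporal network is set by the eigenvalues of its effective Gramian. We study how all of these eigenvalues scale with the snapshot duration $h$. For long snapshots we find every exponential rate and every accompanying power of $h$, for any sequence of graphs and almost all link and self-weights. The answer is a maximum over disjoint time-respecting routes, and no snapshot needs to be controllable. If some snapshot has complex eigenvalues, an arbitrarily small fraction of durations has to be excluded, and in general this exclusion cannot be avoided. For short snapshots, with $N$ nodes, $M$ snapshots and $p$ driver nodes, the worst-case energy grows at least like $h^{-2\lceil (N-p)/(Mp)\rceil-1}$. This order is attained for almost all weights whenever the graphs admit a balanced connected partition, as complete graphs and sufficiently dense random graphs do. These results extend, and in several cases correct, the scaling laws proposed by Li, Cornelius, Liu, Wang and Barabási.

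## I. Introduction

A network that is controllable in principle [1] may still be out of reach in practice, because the required inputs are too large. For static networks, the dependence of this cost on the available time is well understood. Yan *et al.* [2] and Duan *et al.* [3] related it to the spectrum of the network, and Seidman [4] found its exact blow-up rate for short times. Trélat and Zuazua [5] recently obtained two-term short-time expansions of all Gramian eigenvalues for a single input.

Less is known when the links change in time. Temporal networks can be far cheaper to control than their static aggregates [6], an effect that has been linked to varying weights acting as additional drivers [7]. Their reachable dimension has been studied through disjoint time-respecting paths in discrete time [8] and through graph-theoretic bounds in continuous time [9]. A dimension, however, does not give the cost of reaching a state.

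The closest work is that of Li *et al.* [10], who proposed scaling laws for the best-case and worst-case energies when every snapshot is undirected and controllable. Their best-case laws rest on a trace approximation, and their worst-case laws on numerical fits. Duan *et al.* [3] suggested that their own estimates could be carried over to temporal networks, but treated only static ones.

Here we prove three results, each concerning the whole Gramian spectrum. Theorem 1 bounds the short-snapshot exponents from both sides and determines them for broad classes of graphs. In contrast to the law of Ref. [10], they depend on the numbers of snapshots and drivers. Theorem 2 establishes the long-snapshot rates of Ref. [10] under an explicit condition on eigenvectors and corrects the marginal cases. Theorem 3, the main result, gives the long-snapshot law for arbitrary directed or undirected graphs with generic weights. All proofs are in the Supplementary Information (SI).

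## II. Control Energy and Its Bounds

Let $G_1,\dots,G_M$ be graphs on the nodes $1,\dots,N$, each active for a time $h$. During snapshot $m$ the state obeys
$$\dot x=A_mx+Bu .$$
The columns of $B$ are the coordinate vectors $e_c$ of the $p\ge1$ driver nodes. An off-diagonal entry $A_m(v,u)$ vanishes unless $u\to v$ is a link of $G_m$. If $G_m$ is undirected, its links can be traversed both ways and $A_m$ is symmetric. The diagonal entries, or *self-weights*, are unrestricted. "Almost all weights" refers to Lebesgue measure on the link and self-weights of all snapshots jointly.

Put
$$W_m=\int_0^he^{tA_m}BB^\top e^{tA_m^\top}dt,\qquad \Phi_m=e^{hA_M}\cdots e^{hA_{m+1}},\qquad W_{\rm eff}=\sum_{m=1}^M\Phi_mW_m\Phi_m^\top ,$$
with $\Phi_M=\mathrm{Id}$. When $W_{\rm eff}$ is invertible, the least energy $\frac12\int\|u\|^2dt$ that moves the state from $0$ to $x_{\rm f}$ is $\frac12x_{\rm f}^\top W_{\rm eff}^{-1}x_{\rm f}$ [6, 10]. Let $\eta_1\ge\dots\ge\eta_N$ be the eigenvalues of $W_{\rm eff}$. Over unit targets, the energy ranges from
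$$\underline E=\frac1{2\eta_1}\qquad\text{to}\qquad\overline E=\frac1{2\eta_N}.$$

We write $f\lesssim g$ if $f\le Cg$ in the limit considered, where $C$ may depend on the matrices but not on $h$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. For positive semidefinite matrices these symbols compare quadratic forms. Such comparisons survive sums and congruences, and they pass to each ordered eigenvalue.

Two other settings reduce to this one. Unequal durations $\tau_mh$ amount, up to constant factors, to replacing $A_m$ by $\tau_mA_m$. Steering $x_0$ to the origin is governed by $\Phi_0^{-1}W_{\rm eff}\Phi_0^{-\top}$, which is the effective Gramian of the sequence $-A_M,\dots,-A_1$.

## III. The Scaling Behavior for Short Snapshots

As $h\to0$, each driver can supply at most one new direction per snapshot at each positive order in $h$. The following placement problem describes directions that are actually supplied.

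In every snapshot choose $p$ node-disjoint trees, one rooted at each driver, with links pointing away from the root. The trees need not cover the network. A *slot* is a triple $(m,c,q)$ consisting of a snapshot, a driver and an integer $q\ge1$. It can hold one non-driver node of depth at most $q$ in the tree of $c$ in snapshot $m$. Let $n_j$ be the largest number of distinct nodes that can be placed in slots with $q\le j$, over all choices of trees.

**Theorem 1.** *For all weights there are $\nu_1\le\dots\le\nu_N$ in $\{0,1,2,\dots,\infty\}$ such that*
$$\eta_k\asymp h^{2\nu_k+1}\qquad(h\to0),$$
*where $\nu_k=\infty$ means $\eta_k=0$. The counts $r_j=\#\{k:\nu_k\le j\}$ have the following properties.*

*(a) For all weights, $r_j\le p+Mpj$. Equivalently, $\nu_k\ge\lceil (k-p)/(Mp)\rceil$.*

*(b) For almost all weights, $r_j\ge p+n_j$.*

*(c) If $p=1$ and $M\le2$, then $r_j=1+n_j$ for almost all weights.*

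A *balanced connected partition* is a division of the non-driver nodes into $Mp$ possibly empty groups $V_{m,c}$, whose sizes differ by at most one, such that in $G_m$ the driver $c$ reaches every node of $V_{m,c}$ by a path inside $V_{m,c}\cup\{c\}$.

**Corollary 1.** *The following statements hold for almost all weights.*

*(i) If a balanced connected partition exists, then $\nu_k=\lceil (k-p)/(Mp)\rceil$ for every $k$. In particular,*
$$\overline E\asymp h^{-2\lceil (N-p)/(Mp)\rceil-1}.\tag{1}$$

*(ii) If $p=1$ and, in every snapshot, the driver reaches every node within $L\ge1$ steps, then*
$$\Big\lceil\frac{N-1}{M}\Big\rceil\le\nu_N\le\Big\lceil\frac{N-1}{M}\Big\rceil+L-1 .$$

Complete graphs satisfy the hypothesis of (i). For fixed $M$ and $p$, so do undirected Erdős–Rényi snapshots with link probability at least $2Mp\ln N/N$, with probability tending to one as $N\to\infty$. Indeed, each group of a fixed balanced partition, together with its driver, then lies above the connectivity threshold [11]. Part (ii) covers sparse networks of small diameter. Some restriction on the graphs is necessary: if every snapshot is the same path driven from one end, the far end responds only at order $h^{N-1}$, so $\nu_N\ge N-1$ for every $M$.

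The SI of Ref. [10] reports $\overline E\sim h^{-N}$ for all $M$ and $p$. For two snapshots and one driver, the exponent in Eq. (1) is $N$ or $N+1$, which is consistent with that fit. In general it is close to $2N/(Mp)$. By part (a) with $M=1$, every static network has exponent at least $2\lceil (N-p)/p\rceil+1$. Under the hypothesis of (i), and for $N\gg Mp$, switching therefore divides the best static exponent by about $M$.

## IV. The Scaling Behavior for Long, Controllable Snapshots

Define
$$w(\alpha)=\int_0^he^{2\alpha t}dt .$$
As $h\to\infty$, this has order $e^{2\alpha h}$, $h$ or $1$ according as $\alpha$ is positive, zero or negative. Let $\alpha_1^{(m)}\ge\dots\ge\alpha_N^{(m)}$ be the real parts of the eigenvalues of $A_m$, and set
$$g_k=\sum_{l=1}^Mw\big(\alpha_k^{(l)}\big)\exp\Big(2h\sum_{m>l}\alpha_k^{(m)}\Big).$$
This is the effective Gramian of a single driven node whose self-weight in snapshot $m$ is $\alpha_k^{(m)}$. Comparing its terms gives
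$$g_k\asymp h^{d_k}e^{2\mu_kh},\qquad \mu_k=\max_{0\le l\le M}\ \sum_{m>l}\alpha_k^{(m)},\tag{2}$$
where $d_k=1$ if the maximum is attained at two consecutive values of $l$, and $d_k=0$ otherwise.

For symmetric snapshots, let $\mathcal E_j^{(m)}$ be the span of the top $j$ eigenvectors of $A_m$. For $0<j<N$, the overlap condition $(\mathrm O_j)$ requires that
$$\alpha_j^{(m)}>\alpha_{j+1}^{(m)}\quad(m\le M),\qquad \mathcal E_j^{(m)}\cap\big(\mathcal E_j^{(m+1)}\big)^\perp=\{0\}\quad(m<M).$$
The conditions $(\mathrm O_0)$ and $(\mathrm O_N)$ are empty.

**Theorem 2.** *Let every $A_m$ be symmetric and every pair $(A_m,B)$ controllable. As $h\to\infty$, condition $(\mathrm O_k)$ implies $\eta_k\gtrsim g_k$, and condition $(\mathrm O_{k-1})$ implies $\eta_k\lesssim g_k$.*

*In particular, suppose also that all snapshots are connected. If all link weights are positive, then $\underline E\asymp1/g_1$. If all link weights are negative, then $\overline E\asymp1/g_N$.*

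These two sign choices are the ones simulated in Ref. [10], so the exponential rates reported there are now proved in that setting. Table I shows the case $M=2$.

**Table I.** Order of $1/g_k$ for two long snapshots, with $a=\alpha_k^{(1)}$ and $b=\alpha_k^{(2)}$.

| | $a<0$ | $a=0$ | $a>0$ |
|---|---|---|---|
| $b>0$ | $e^{-2bh}$ | $h^{-1}e^{-2bh}$ | $e^{-2(a+b)h}$ |
| $b=0$ | $h^{-1}$ | $h^{-1}$ | $e^{-2ah}$ |
| $b<0$ | $1$ | $1$ | $e^{-2\max(a+b,0)h}$ |

Two marginal cases differ from Ref. [10]. For $a=0<b$ there is an extra factor $h^{-1}$. For $a\le0=b$, the worst-case energy decays as $h^{-1}$, rather than as the $h^{-N}$ stated in the SI of that paper.

The overlap condition cannot be omitted. Take $A_1=-A_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $B=e_1$. Both snapshots are controllable, but $W_{\rm eff}=2W_2$. Hence $\eta_1\asymp e^{2h}$, whereas $g_1\asymp e^{4h}$.

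## V. Disjoint Routes Determine the Scaling for Arbitrary Graphs

Snapshots of real temporal networks are often disconnected, and few drivers then cannot control any one of them. We now drop all assumptions on the graphs.

Write $u\rightsquigarrow_mv$ if $G_m$ contains a directed path from $u$ to $v$, allowing $u=v$. The spectrum of $A_m$ is the union of the spectra of its diagonal blocks, one for each strongly connected component. Label the eigenvalues of each block by the nodes of its component, in any order. We call the eigenvalue $\lambda_i^{(m)}$ *mode $i$ of snapshot $m$*, and from now on $\alpha_i^{(m)}=\operatorname{Re}\lambda_i^{(m)}$.

A *route* starting in snapshot $l$ is a sequence
$$c\rightsquigarrow_l i_l\rightsquigarrow_l v_l\rightsquigarrow_{l+1}i_{l+1}\rightsquigarrow_{l+1}v_{l+1}\ \cdots\ v_{M-1}\rightsquigarrow_Mi_M ,$$
where $c$ is a driver. The route uses mode $i_m$ during snapshot $m$ and occupies node $v_m$ at the following switch. Its *gain* is
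$$w\big(\alpha_{i_l}^{(l)}\big)\exp\Big(2h\sum_{m>l}\alpha_{i_m}^{(m)}\Big).$$
Routes are *disjoint* if no two use the same mode in the same snapshot or the same node at the same switch. They may share a driver.

Let $Z_k(h)$ be the largest product of gains of $k$ disjoint routes. Set $Z_0=1$, and $Z_k=0$ if there are no $k$ disjoint routes. These quantities do not depend on the labelling of the modes.

**Theorem 3.** *Fix any directed or undirected graphs $G_1,\dots,G_M$ and any drivers. For almost all weights, the following holds, and it continues to hold after arbitrary real shifts $A_m\mapsto A_m+\sigma_m\mathrm{Id}$.*

*If there are no $k$ disjoint routes, then $\eta_k=0$ for all $h$. Otherwise*
$$\eta_k\asymp\frac{Z_k}{Z_{k-1}}\qquad(h\to\infty)\tag{3}$$
*in the following sense.*

*(a) If all snapshots have real spectra, as undirected ones do, then (3) holds for all large $h$.*

*(b) In general, for every $\varepsilon>0$, relation (3) holds outside a set of durations that meets each interval $[n,n+1]$, $n\in\mathbb N$, in measure at most $\varepsilon$. The constants may depend on $\varepsilon$.*

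*In the same sense, $\underline E\asymp1/Z_1$ and, if $N$ disjoint routes exist, $\overline E\asymp Z_{N-1}/Z_N$.*

The shifts allow an eigenvalue of each snapshot to be placed exactly at marginal stability, so semidefinite snapshots are covered. Each $Z_k>0$ has order $h^de^{2\mu h}$. Given the spectra, the pair $(\mu,d)$ is the lexicographically optimal value of a unit-capacity flow problem on an acyclic graph with $O(MN)$ vertices, namely the modes and the nodes at the switches.

**Corollary 2.** *If every $G_m$ is strongly connected, then $\eta_k\asymp g_k$ for all $k$, for almost all weights and in the sense of Theorem 3.*

Two examples, verified in SI Sec. E, show behavior that Eq. (2) does not capture.

*Longer snapshots can cost exponentially more.* Take three nodes, with node 1 the driver, and four undirected snapshots. The first and last contain only the link $\{1,2\}$, the second contains only $\{2,3\}$, and the third has no links. Let all eigenvalues lie in $(0,1)$, except for the self-weight $\theta>12$ of node 2 in the third snapshot. For almost all such weights, the network is controllable for large $h$, yet
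$$\overline E\gtrsim e^{2(\theta-12)h}.$$
Thus the worst-case energy grows although every snapshot is positive definite. An intermediate snapshot alone can make the growth arbitrarily fast.

*Exceptional durations occur.* Ref. [10] suggests that directed networks can be handled by taking real parts of eigenvalues. Corollary 2 confirms this for strongly connected snapshots, almost all weights and most durations. However, for $N=2$ and $M=3$ there is an open set of weights for which even the exponential rate of $\underline E$ is different along an arithmetic progression of durations.

## VI. Discussion

The two regimes depend on the temporal structure in different ways. For short snapshots, switching multiplies the number of directions that can be produced at each order in $h$. This gives a quantitative form of the savings observed in Ref. [6].

For long snapshots, directions compete for modes and for nodes at the switches. The worst-case energy $Z_{N-1}/Z_N$ measures the change in total gain when an $N$th route must be accommodated. If the last snapshot is controllable, then $W_{\rm eff}\succeq W_M$ keeps this energy bounded. Otherwise the last route may displace a much better one, as in the first example above.

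Three limitations remain. The constants are not uniform in $N$ or in the weights. The generic statements require freely varying self-weights, so they do not cover exact Laplacians, although Theorem 2 does when its hypotheses hold. Finally, for general graphs with $M\ge3$ or $p\ge2$, Theorem 1 bounds the short-snapshot exponents without always determining them.

---

# Supplementary Information

## A. Control energy for short snapshots

The following lemma lets us test polynomial conditions on acyclic graphs, even when the snapshot is undirected.

**Lemma 1.** *Let $F$ be an acyclic set of directed links of a snapshot. Let $R$ be a matrix whose off-diagonal entries are supported on $F$. There are weight matrices $A_\epsilon$ for the snapshot (complex if $R$ is) and invertible diagonal matrices $\Delta_\epsilon$ such that, as $\epsilon\to0$,*
$$\Delta_\epsilon^{-1}A_\epsilon\Delta_\epsilon\to R,\qquad A_\epsilon\to\operatorname{diag}R .$$

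*Proof.* Choose integers $\phi(v)$ that increase strictly along the links of $F$, and put $\Delta_\epsilon=\operatorname{diag}(\epsilon^{\phi(v)})$. For a directed snapshot take $A_\epsilon=\Delta_\epsilon R\Delta_\epsilon^{-1}$. For an undirected one, add to this matrix the transpose of its off-diagonal part. After conjugation, the entry added for the link $u\to v$ becomes $\epsilon^{2(\phi(v)-\phi(u))}R(v,u)$, which tends to zero. ∎

### 1. Existence of the exponents and part (a)

For $h\in[0,1]$, the function $f(s)=y^\top e^{hsA_m}e_c$ solves the differential equation of order $N$ given by the characteristic polynomial of $hA_m$. Hence
$$f(s)=\sum_{q<N}f^{(q)}(0)\,\varphi_q(h,s),\qquad f^{(q)}(0)=h^qy^\top A_m^qe_c .$$
The fundamental solutions $\varphi_q$ are continuous in $(h,s)$ and linearly independent for each $h$, including $h=0$. By compactness, uniformly in $y$ and $h$,
$$f(1)^2\lesssim\sum_{q<N}\big(h^qy^\top A_m^qe_c\big)^2\asymp\int_0^1f(s)^2ds .\tag{A1}$$

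It follows that $W_{\rm eff}\asymp hKK^\top$, where $K$ has the columns $h^q\Phi_mA_m^qe_c$ for $0\le q<N$. Since $\Phi_{m-1}e_c=\Phi_me^{hA_m}e_c$, the first inequality in (A1) shows that the columns with $q=0$ in snapshot $m-1$ are dominated by the columns of snapshot $m$. Deleting them successively for $m=2,\dots,M$, we may take
$$K(h)=\big[\,B,\ \ h^q\Phi_mA_m^qB\ \ (1\le m\le M,\ 1\le q<N)\,\big].$$

The matrix $K$ is analytic in $h$. Its local Smith form is a rectangular diagonal matrix with entries $h^{\nu_k}$ or $0$, multiplied on both sides by analytic matrices that are invertible at $h=0$. Its singular values therefore have the orders $h^{\nu_k}$, and $\eta_k\asymp h^{2\nu_k+1}$.

All but at most $p+Mpj$ columns of $K$ are $O(h^{j+1})$. So all but at most that many singular values are $O(h^{j+1})$, which proves (a).

### 2. Part (b)

Let
$$\rho_j=\operatorname{rank}\big[B,\ A_m^qB\ \ (1\le m\le M,\ 1\le q\le j)\big].$$
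Choose $\rho_j$ independent columns of this matrix. By the Cayley–Hamilton theorem we may assume $q<N$. As $\Phi_m\to\mathrm{Id}$, the corresponding columns of $K$ have least singular value $\gtrsim h^j$. Thus $r_j\ge\rho_j$, and it suffices to show that $\rho_j\ge p+n_j$ for almost all weights.

Fix an optimal placement. Let $S_m$ be the set of nodes placed in snapshot $m$, and let $K_m$ have one column $A_m^qe_c$ for each occupied slot $(m,c,q)$. We first show that the minor $\det K_m[S_m]$ on the rows $S_m$ is a nonzero polynomial in the weights.

A diagonal similarity of $A_m$ only rescales the rows and columns of $K_m$. By Lemma 1, we may therefore replace $A_m$ by the matrix $R$ with weight one on the tree links and free self-weights $a_v$. The minor then factors over the trees, so consider a single tree with root $c$.

For a node $v$ of depth $d(v)$, the entry $(R^qe_c)_v$ is zero if $q<d(v)$. Otherwise it is the sum of all monomials of degree $q-d(v)$ in the self-weights on the path from $c$ to $v$. Expand the minor along the row of a deepest placed node $v$. No other row involves $a_v$, and the nonzero entries of this row are monic polynomials in $a_v$ of distinct degrees. The cofactor belonging to the slot that holds $v$ is nonzero, by induction on the number of placed nodes. Hence the minor is nonzero.

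Now let $S=\bigcup_mS_m$. The Laplace expansion gives
$$\det[K_1,\dots,K_M][S]=\sum\pm\prod_m\det K_m[S'_m],\tag{A2}$$
summed over ordered partitions $(S'_m)$ of $S$ with $|S'_m|=|S_m|$.

Replace each $A_m$ by $\Sigma_mA_m\Sigma_m$, where $\Sigma_m$ is diagonal with entries $\pm1$, equal to $+1$ on the drivers. This preserves the graph and any symmetry. It multiplies a term of (A2) by $\prod_m\prod_{v\in S'_m}\Sigma_m(v,v)$. Different partitions give different characters of the group of signs, and distinct characters are linearly independent. If (A2) vanished identically, every term would therefore vanish identically. The term with $S'_m=S_m$ does not.

So (A2) is nonzero for almost all weights. Since $B$ vanishes on the rows $S$, we obtain $\rho_j\ge p+|S|=p+n_j$.

### 3. Part (c) and Corollary 1

For $M=2$,
$$e^{-hA_2}W_{\rm eff}e^{-hA_2^\top}=W_1+\int_0^he^{-tA_2}BB^\top e^{-tA_2^\top}dt .$$
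The congruence tends to the identity, so it preserves the orders of the eigenvalues. By (A1), applied to $A_1$ and $-A_2$, we may replace $K$ by the matrix with columns $h^qA_m^qe_c$. Its columns with $q\le j$ have rank $\rho_j$, and the others are $O(h^{j+1})$. Hence $r_j=\rho_j$. The same is immediate for $M=1$.

For $p=1$, the number $\rho_j-1$ is the rank of the non-driver rows of $[A_m^qe_c]_{m,\,1\le q\le j}$. A nonzero minor contains a nonzero product of entries. This product assigns each of its rows $v$ to a different pair $(m,q)$ such that $c$ reaches $v$ within $q$ steps in $G_m$. That is a valid placement for shortest-path trees, so $\rho_j\le1+n_j$. This proves (c). ∎

For Corollary 1(i), take a breadth-first tree in each $V_{m,c}\cup\{c\}$. Its $q$th non-root node has depth at most $q$ and can be placed in slot $(m,c,q)$. Thus
$$n_j\ge\sum_{m,c}\min(j,|V_{m,c}|)=\min(Mpj,\,N-p),$$
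and parts (a) and (b) determine $r_j$. For (ii), use shortest-path trees. Every slot with $q\ge L$ can hold any non-driver node, so $n_j\ge\min\{M(j-L+1),N-1\}$. ∎

## B. Control energy for long, controllable snapshots

### 1. One snapshot

**Lemma 2.** *Let $A$ be diagonalizable, with spectral projectors $P_\lambda$. As $h\to\infty$,*
$$\int_0^he^{tA}BB^\top e^{tA^\top}dt\ \asymp\ \sum_\lambda w(\operatorname{Re}\lambda)\,P_\lambda BB^\top P_\lambda^* .$$

*Proof.* Since $y^*e^{tA}e_c=\sum_\lambda e^{\lambda t}y^*P_\lambda e_c$, it suffices to show that
$$\int_0^h\Big|\sum_\lambda z_\lambda e^{\lambda t}\Big|^2dt\asymp\sum_\lambda w(\operatorname{Re}\lambda)|z_\lambda|^2$$
uniformly in the coefficients. Normalize the exponentials as $e^{\lambda(t-h)}$, $h^{-1/2}e^{\lambda t}$ or $e^{\lambda t}$, according as $\operatorname{Re}\lambda$ is positive, zero or negative.

Inner products in $L^2(0,h)$ between different classes tend to zero. The Gram matrix of the middle class tends to the identity. The Gram matrices of the other two classes tend to Gram matrices of distinct decaying exponentials in $L^2(0,\infty)$. The full Gram matrix thus has a positive definite limit. ∎

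### 2. The lower bound in Theorem 2

Assume $(\mathrm O_k)$ and fix $l$. Let $\Pi_l$ be the orthogonal projector onto $\mathcal E_k^{(l)}$. By controllability, each $P_\lambda B$ maps onto the whole eigenspace of $\lambda$. Lemma 2 therefore gives $W_l\gtrsim w(\alpha_k^{(l)})\Pi_l$.

Put $\mathcal X_l=\mathcal E_k^{(l)}$ and $\mathcal X_m=e^{hA_m}\mathcal X_{m-1}$ for $m>l$. Suppose inductively that $\mathcal X_{m-1}\to\mathcal E_k^{(m-1)}$ as $h\to\infty$. By $(\mathrm O_k)$, the space $\mathcal X_{m-1}$ is then the graph of a linear map from $\mathcal E_k^{(m)}$ to its orthogonal complement, with norm bounded in $h$. Consequently
$$\|e^{hA_m}x\|\ge e^{h\alpha_k^{(m)}}\|\Pi_mx\|\gtrsim e^{h\alpha_k^{(m)}}\|x\|\qquad(x\in\mathcal X_{m-1}).$$
For $k<N$, applying $e^{hA_m}$ multiplies the norm of the graph map by at most $e^{-h(\alpha_k^{(m)}-\alpha_{k+1}^{(m)})}$. So $\mathcal X_m\to\mathcal E_k^{(m)}$, which continues the induction. For $k=N$ all these spaces equal $\mathbb R^N$.

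The $k$th singular value of $\Phi_l\Pi_l$ is therefore $\gtrsim\exp\big(h\sum_{m>l}\alpha_k^{(m)}\big)$. Since $W_{\rm eff}\succeq\Phi_lW_l\Phi_l^\top$ for each $l$, we get $\eta_k\gtrsim g_k$.

### 3. The upper bound in Theorem 2

Assume $(\mathrm O_{k-1})$ and let $\mathcal F^{(m)}=(\mathcal E_{k-1}^{(m)})^\perp$. The square matrix of inner products between bases of $\mathcal E_{k-1}^{(m-1)}$ and $\mathcal E_{k-1}^{(m)}$ is invertible. Hence also $\mathcal F^{(m-1)}\cap\mathcal E_{k-1}^{(m)}=\{0\}$.

Put $\mathcal Y_0=\mathcal F^{(1)}$ and $\mathcal Y_m=e^{-hA_m}\mathcal Y_{m-1}$. The preceding induction, applied to the matrices $-A_m$, shows that $e^{-sA_m}\mathcal Y_{m-1}$ is a graph over $\mathcal F^{(m)}$, with norm bounded uniformly for $s\ge0$ and large $h$.

Take $y\in\mathcal Y_M$ and set $y_m=\Phi_m^\top y\in\mathcal Y_m$. For $0\le t\le h$, the vector $e^{tA_m}y_m$ lies in $e^{-(h-t)A_m}\mathcal Y_{m-1}$. Its norm is thus comparable to that of its projection on $\mathcal F^{(m)}$, which gives
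$$\|e^{tA_m}y_m\|\lesssim e^{t\alpha_k^{(m)}}\|y_m\| .$$
At $t=h$ this bounds $\|y_{m-1}\|$. Therefore
$$y^\top W_{\rm eff}\,y=\sum_m\int_0^h\|B^\top e^{tA_m}y_m\|^2dt\lesssim g_k\|y\|^2 .$$
As $\dim\mathcal Y_M=N-k+1$, the Courant–Fischer principle yields $\eta_k\lesssim g_k$.

Finally, let the snapshots be connected. For positive link weights, the Perron–Frobenius theorem makes each top eigenvalue simple, with a positive eigenvector. Two positive vectors are not orthogonal, so $(\mathrm O_1)$ holds. For negative link weights the same argument applies to the bottom eigenvalues and gives $(\mathrm O_{N-1})$. ∎

## C. Eigenvector overlaps for almost all weights

For node sets of equal size, write $I\Rightarrow_mS$ if there is a bijection $\pi:I\to S$ with $i\rightsquigarrow_m\pi(i)$ for all $i$. When $A_m$ has simple spectrum, let $U_m$ be a matrix whose column $u_i^{(m)}$ is an eigenvector of mode $i$. We denote by $U[S,I]$ the submatrix with rows $S$ and columns $I$, and put $\lambda^{(m)}(I)=\sum_{i\in I}\lambda_i^{(m)}$. Empty minors equal one.

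**Lemma 3.** *For almost all weights, every snapshot has simple spectrum and the following statements hold.*

*(i) Distinct tuples $(I_1,\dots,I_M)$ with the same sizes $|I_m|$ have distinct sums $\sum_m\lambda^{(m)}(I_m)$.*

*(ii) Row $i$ of $U_m^{-1}B$ is nonzero if and only if $c\rightsquigarrow_mi$ for some driver $c$.*

*(iii) For $|I|=|I'|$, the minor $\det(U_{m+1}^{-1}U_m)[I',I]$ is nonzero if and only if $I\Rightarrow_mS\Rightarrow_{m+1}I'$ for some $S$.*

*All these properties are preserved by the shifts $A_m\mapsto A_m+\sigma_m\mathrm{Id}$.*

*Proof.* Shifts leave the eigenvectors unchanged and add the same constant to any two sums compared in (i). This gives the last assertion.

The product of the squared differences of the sums in (i) is symmetric in each spectrum, so it is a polynomial in the weights. It is nonzero for diagonal matrices with rationally independent entries. This proves (i) and the simplicity of the spectra.

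*Step 1: necessity.* The nodes reachable from $i$ span an $A_m$-invariant coordinate subspace on which $\lambda_i^{(m)}$ is an eigenvalue. Hence $U_m(v,i)\ne0$ only if $i\rightsquigarrow_mv$. The rows of $U_m^{-1}$ are eigenvectors of $A_m^\top$, so likewise $U_m^{-1}(i,v)\neq0$ only if $v\rightsquigarrow_mi$. Together with the Cauchy–Binet formula
$$\det(U_{m+1}^{-1}U_m)[I',I]=\sum_S\det U_{m+1}^{-1}[I',S]\ \det U_m[S,I],\tag{C1}$$
this proves the "only if" parts of (ii) and (iii).

*Step 2: an acyclic example.* Fix one snapshot, drop its index, and suppose $I\Rightarrow S$. The paths joining $I$ to $S$ add up to an integer flow with net outflow $\mathbf 1_I-\mathbf 1_S$. Remove directed cycles from this flow and decompose the remainder into paths. We obtain an acyclic link set $F$ and a bijection $\pi:I\setminus S\to S\setminus I$ such that $F$ contains a path from each $i$ to $\pi(i)$.

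Let $R$ have weights $R_e$ on $F$ and distinct self-weights $a_v$. Its eigenvector for the eigenvalue $a_i$ is
$$U(v,i)=\sum_{\gamma:\,i\to v}\ \prod_{e\in\gamma}R_e\prod_{u\in\gamma,\ u\ne i}\frac1{a_i-a_u},\qquad U(i,i)=1,$$
where $\gamma$ runs over paths in $F$. In a topological order $U$ is unitriangular, so $\det U[S,S]=1$.

Let $a_{\pi(i)}\to a_i$ for all $i\in I\setminus S$, with no other coincidences among the self-weights. The columns indexed by $S$ have finite limits, because $F$ has no path from $\pi(i)$ back to $i$. Splitting paths at $\pi(i)$ gives
$$(a_i-a_{\pi(i)})\,U(\cdot,i)\ \longrightarrow\ \kappa_i\,U(\cdot,\pi(i)),\qquad 
\kappa_i=\sum_{\gamma:\,i\to\pi(i)}\ \prod_{e\in\gamma}R_e\prod_{u\text{ interior to }\gamma}\frac1{a_i-a_u}.$$
Different paths give different monomials in the $R_e$, so the link weights can be chosen with all $\kappa_i\ne0$. Then
$$\det U[S,I]\prod_{i\in I\setminus S}(a_i-a_{\pi(i)})\ \longrightarrow\ \pm\prod_{i\in I\setminus S}\kappa_i\ne0 .$$
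Thus some $R$ with distinct self-weights has $\det U[S,I]\ne0$.

*Step 3: analytic continuation.* Allow complex weights, keeping $A=A^\top$ in the undirected case. The matrices with simple spectrum form the complement of an algebraic hypersurface, which is connected. The pairs consisting of such a matrix and a labelling of its modes form a finite covering of this set. Let $X$ be any connected component of the covering. Eigenvectors can be chosen locally holomorphically, and the vanishing of a minor does not depend on their normalization. Each minor therefore vanishes either on all of $X$ or on a proper analytic subset.

The component $X$ contains a point lying over a diagonal matrix. Permuting labels within strongly connected components does not affect the relation $\Rightarrow$, so we may assume that $\lambda_i=A(i,i)$ at this point. Complex diagonal matrices with distinct entries form a connected set. Hence $X$ contains all of them with this labelling.

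Apply Lemma 1 to the matrix $R$ of Step 2. Since $A_\epsilon\to\operatorname{diag}R$, the matrix $A_\epsilon$, with label $i$ on its eigenvalue near $a_i$, belongs to $X$ for small $\epsilon$. Since $\Delta_\epsilon^{-1}A_\epsilon\Delta_\epsilon\to R$, it has $\det U[S,I]\ne0$ for small $\epsilon>0$.

We conclude that if $I\Rightarrow S$, then $\det U[S,I]$ does not vanish identically on any component. By transposition, the same holds for $\det U^{-1}[I',S]$ if $S\Rightarrow I'$.

*Step 4: no cancellation.* Suppose $I\Rightarrow_mS\Rightarrow_{m+1}I'$, and take components $X$ and $X'$ for the two snapshots. Let $\Sigma$ be a diagonal matrix of signs. The map $A_m\mapsto\Sigma A_m\Sigma$ preserves labelled spectra and fixes diagonal matrices, so it maps $X$ to itself. It replaces $U_m$ by $\Sigma U_m$, and so multiplies the term of (C1) indexed by a set $S'$ by $\prod_{v\in S'}\Sigma(v,v)$.

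These characters are distinct. If (C1) vanished identically on $X\times X'$, each of its terms would vanish identically. Step 3 excludes this for the term indexed by $S$.

Near any real weights with simple spectra, the minors required in (iii) are therefore holomorphic functions that are not identically zero. By Step 3 with singletons, so are the entries $U_m^{-1}(i,c)$ with $c\rightsquigarrow_mi$. The real zeros of such a function have measure zero. A countable cover by such neighborhoods completes the proof. ∎

## D. Control energy for arbitrary graphs

The proof of Theorem 3 expands minors over disjoint paths, in the spirit of Lindström [12]. The idea of reading eigenvalue exponents from a combinatorial optimum comes from the work of Akian, Bapat and Gaubert [13] and, for singular values, Hook [14]. In the generic forms of those results, the leading coefficients of the matrix entries can be varied freely. Here they are eigenvector overlaps constrained by the graphs, which is why Lemma 3 is needed.

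### 1. Expansion over routes

Assume the conclusions of Lemma 3. By Lemma 2 and Lemma 3(ii),
$$W_{\rm eff}\asymp YY^*,\qquad Y=\Big[\,w\big(\alpha_i^{(m)}\big)^{1/2}\,\Phi_mu_i^{(m)}\Big],\tag{D1}$$
with one column for each mode $i$ that a driver reaches in snapshot $m$.

A choice of $k$ columns is a tuple $J=(J_1,\dots,J_M)$ of sets of such modes, with $\sum_m|J_m|=k$. Let
$$w_J=\prod_m\prod_{i\in J_m}w\big(\alpha_i^{(m)}\big),\qquad \psi_J=\bigwedge_m\bigwedge_{i\in J_m}\Phi_mu_i^{(m)} .$$
The product of the $k$ largest singular values of $Y$ is the operator norm of its $k$th exterior power. That norm is comparable to the largest norm of a column of the exterior power, so
$$\eta_1\cdots\eta_k\asymp\max_Jw_J\|\psi_J\|^2 .\tag{D2}$$

We build $\psi_J$ one snapshot at a time. At step $m$, we expand the exterior product formed so far in the eigenbasis of $A_m$, apply $e^{hA_m}$, and append the vectors $u_i^{(m)}$ with $i\in J_m$. The result is
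$$\psi_J=\sum_{I}\pm\prod_{m=2}^M\Big\{e^{h\lambda^{(m)}(I_m)}\det(U_m^{-1}U_{m-1})[I_m,\,I_{m-1}\cup J_{m-1}]\Big\}\bigwedge_{i\in I_M\cup J_M}u_i^{(M)} .\tag{D3}$$
The sum runs over tuples with $I_1=\emptyset$, $I_m\cap J_m=\emptyset$ and $|I_m|=|J_1|+\dots+|J_{m-1}|$.

By Lemma 3(iii), a term is nonzero exactly when there are node sets $S_m$ with
$$I_m\cup J_m\ \Rightarrow_m\ S_m\ \Rightarrow_{m+1}\ I_{m+1}\qquad(m<M).$$
Composing these bijections produces $k$ disjoint routes. The routes starting in snapshot $m$ use the modes $J_m$, the older routes use the modes $I_m$, and $S_m$ is the set of nodes occupied at the next switch. Conversely, every family of $k$ disjoint routes gives such sets. The product of its gains is
$$w_J\exp\Big(2h\operatorname{Re}\sum_m\lambda^{(m)}(I_m)\Big).$$

If there is no such family, all $\psi_J$ vanish and $W_{\rm eff}$ has rank less than $k$ for large $h$. Its minors are analytic in $h$, so $\eta_k=0$ for all $h$.

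### 2. The dominant terms

Consider those $J$ for which (D3) has a nonzero term. Let $\beta_J$ be the largest real part of $\sum_m\lambda^{(m)}(I_m)$ among the nonzero terms. Then
$$Z_k=\max_Jw_Je^{2\beta_Jh}.$$
The sizes $|I_m|$ are fixed by $J$, so Lemma 3(i) shows that the exponents in (D3) are distinct. Hence
$$\psi_J=e^{\beta_Jh}\big(Q_J(h)+o(1)\big),\qquad Q_J(h)=\sum_r\xi_re^{\mathrm i\omega_rh},$$
where the sum is finite and nonempty, the real frequencies $\omega_r$ are distinct, and the vectors $\xi_r$ are nonzero.

If all spectra are real, each $Q_J$ is a nonzero constant. Then (D2) gives $\eta_1\cdots\eta_k\asymp Z_k$. Dividing by the same relation for $k-1$ proves (a).

In general $Q_J$ is bounded, and its translates $Q_J(n+\cdot)$ belong to the family
$$\Big\{\sum_r\zeta_r\xi_re^{\mathrm i\omega_rt}:\ |\zeta_r|=1\Big\}$$
of functions on $[0,1]$. This family is compact in the uniform norm and consists of nonzero analytic functions.

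For every $\varepsilon'>0$ there is a $\delta>0$ such that every member $Q$ satisfies $\|Q(t)\|\ge\delta$ outside a set of measure at most $\varepsilon'$. Otherwise, a uniform limit of counterexamples with $\delta\to0$ would vanish on a set of measure at least $\varepsilon'$, which a nonzero analytic function cannot do.

Take $\varepsilon'$ to be $\varepsilon$ divided by the total number of tuples $J$, over all $k$, and discard the exceptional sets. On the remaining durations, $\|\psi_J\|\asymp e^{\beta_Jh}$ for every $J$ under consideration. Again $\eta_1\cdots\eta_k\asymp Z_k$, which proves (b). ∎

### 3. Strongly connected snapshots

To prove Corollary 2, label the modes by decreasing real part. All reachability conditions hold automatically. Take $k$ disjoint routes and number them in order of their starting snapshots. In a given snapshot, suppose that routes $1,\dots,a$ are already running and routes $a+1,\dots,b$ start.

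Both $e^{2\alpha h}$ and $w(\alpha)$ increase with $\alpha$. Moving the routes to the top $b$ modes, preserving the order of their modes, therefore does not lower the product of gains. The ratio $w(\alpha)/e^{2\alpha h}=w(-\alpha)$ decreases with $\alpha$, so it is optimal to give the starting routes the lowest $b-a$ of these modes.

Hence there is an optimal family in which route $j$ uses mode $j$ throughout. Such routes can be made disjoint, whatever their starting snapshots, by taking $v_m=j$. Thus
$$Z_k=\prod_{j\le k}\ \max_l\ w\big(\alpha_j^{(l)}\big)\exp\Big(2h\sum_{m>l}\alpha_j^{(m)}\Big)\asymp g_1\cdots g_k ,$$
and Theorem 3 gives $\eta_k\asymp g_k$. ∎

## E. The two examples

### 1. Exponential growth of the worst-case energy

The stated conditions define a nonempty open set of weights. Three disjoint routes exist. One starts in snapshot 1 and occupies the nodes $2,3,3$ at the three switches, and two more start in snapshot 4.

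Every family of three disjoint routes uses mode 3 of snapshot 4. The route that does so must use mode 3 of snapshot 3, and must occupy node 2 at the first switch. A route using mode 2 of snapshot 3 would also have to occupy node 2 at the first switch. So no family of three routes uses the eigenvalue $\theta$. Each of its routes then has gain $\lesssim e^{8h}$, and $Z_3\lesssim e^{24h}$.

On the other hand, one route can stay at node 2 and use $\theta$, while a second starts in snapshot 4. Since all eigenvalues are positive, $Z_2\gtrsim e^{2\theta h}$. Theorem 3(a) gives $\overline E\asymp Z_2/Z_3\gtrsim e^{2(\theta-12)h}$.

### 2. Exceptional durations

Take three complete directed graphs on two nodes, with $B=e_1$ and all snapshots controllable. Let $A_1$ and $A_3$ have real eigenvalues close to $\pm1$, and let $A_2$ have eigenvalues close to $-\frac12\pm\mathrm i$. These conditions define a nonempty open set of weights. By Eq. (2), $g_1\asymp e^{2\mu_1h}$ with $\mu_1$ close to $3/2$.

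In a suitable real basis, $e^{hA_2}$ is a scalar multiple of a rotation whose angle is proportional to $h$. Along an arithmetic progression of durations, it therefore maps the unstable eigenline of $A_1$ onto the stable eigenline of $A_3$.

At these durations, the column of (D1) belonging to the unstable mode of $A_1$ decays, with exponent close to $1-\frac12-1$. Every other column is $O(e^{\alpha_1^{(3)}h})$, and the unstable mode of $A_3$ attains this order. Along the progression we thus have $\eta_1\asymp e^{2\alpha_1^{(3)}h}$, with $\alpha_1^{(3)}$ close to $1$ rather than $3/2$. The exceptional set in Theorem 3(b) cannot be removed.
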